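# Bounding the Factorizations of a 1-Norm Neighborhood Predictor-Corrector Algorithm by the Number of Arcs of the Best Wide-Neighborhood Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main cost of an interior-point iteration is usually a matrix factorization, which Mehrotra-type methods reuse in cheaper backsolves. A bound of $O(n^{3/2}L)$ iterations was recently stated for such a method in the 1-norm neighborhood, where $n$ is the number of variables and $L$ is the logarithm of the required gap reduction. Here a new deterministic algorithm for Linear Programming is analyzed, in exact arithmetic and from a feasible point of that neighborhood. Its iterates remain in the neighborhood, although its inner points need not. Let $T$ be the least number of polynomial arcs, of any fixed degree, that achieve the same reduction inside the wide neighborhood where every complementarity product is at least $1/n$ of the average. For fixed $\delta\in\,]0,1/2[$, the algorithm needs
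$$O\left(\min\left\{1+\frac{L}{\log n},\ T\log\Big(2+\frac{L}{T\log n}\Big)\right\}\right)$$
factorizations, each with $O(n^{1/2+\delta})$ backsolves. On every instance, this is within a factor $O(\log(2+L))$ of the number used by any method that follows such arcs with one factorization per arc. With only $O(\sqrt n)$ backsolves per factorization, the bound grows by a factor $\log n$.

**Keywords:** Predictor-corrector algorithm · 1-norm neighborhood · Straight line complexity · Multiple correctors

## 1 Introduction

Since the work of Karmarkar [10], interior-point methods (IPM) have been a standard tool for Linear Programming (LP). Their iterations factorize a normal matrix and then perform backsolves with the factors. Mehrotra's predictor-corrector (PC) method [14] performs two backsolves per factorization, and Gondzio's multiple correctors [7] perform more. Polynomial variants that reuse factorizations are studied in [8,17].

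The progress of these methods is governed by a neighborhood of the central path. For a given radius, the 1-norm neighborhood is contained in those of the 2-norm and of the infinity norm. At the other extreme, the wide neighborhood only requires each complementarity product to be at least a fraction $\gamma$ of the average.

Let $L$ be the logarithm of the ratio between the initial and the desired duality gap. Teixeira and De Almeida [18] state Q-linear convergence and $O(n^{3/2}L)$ iterations for a 1-norm version of the PC algorithm of Bastos and Paixão [4]. The classical bound $O(\sqrt nL)$ is known for PC methods in the 2-norm neighborhood [15] and in wide neighborhoods [1,13]. Lee and Sidford [11] replace $n$ by the rank, up to logarithmic factors. All these methods change the normal matrix at each iteration. Recently, Jiang, Kyng and Zöcklein [9] obtained a randomized method that needs one inversion per constant-factor gap reduction and works with an explicit $n\times n$ projection matrix.

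Another line of work bounds the effort on each instance. A method that moves along segments in the wide neighborhood needs at least $T_1$ iterations, where $T_1$ is the least number of segments of such a trajectory [2]. Allamigeon et al. [3] give an algorithm with $O(n^{3/2}\log(n/\gamma)\,T_1)$ iterations. The closest earlier work is that of Dadush, Ma, Natura and Végh [5]. They match the least number of segments in the 2-norm neighborhood up to a constant. They also give a wide-neighborhood method whose time is essentially $T_1$ times the current cost of dense matrix multiplication, by accelerating a short-step method that dynamically maintains an inverse.

In the present work, the comparison is made in number of factorizations and is extended to curved trajectories. Let $T_q$ be the analogue of $T_1$ for polynomial arcs of degree at most $q$, so that $q=2$ covers second-order corrector steps, and let $h=\log(n/\gamma)$. For a parameter $\Lambda\in[2,n]$ and a feasible start in the 1-norm neighborhood, the algorithm given below needs
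$$O\left(\frac{h}{\log\Lambda}\,\min\left\{1+\frac Lh,\ T_q\log\Big(2+\frac{L}{hT_q}\Big)\right\}\right)$$
factorizations, each with $O(\Lambda\sqrt n)$ backsolves. This holds for every fixed $q$, and the algorithm knows neither $q$ nor $T_q$. For $\gamma=1/n$ and $\Lambda$ a fixed positive power of $n$, the first factor is constant. The worst-case count is then $O(1+L/\log n)$, and the loss relative to the best trajectory is doubly logarithmic in the accuracy and independent of $n$. The constraint matrix is accessed only through products and normal equations, so its sparsity can be exploited.

The result concerns a new algorithm, not that of [18]. Its iterations use several factorizations, all of which are counted, and its inner points may leave the 1-norm neighborhood. Unlike the bounds of [3,5], the bound still depends on the accuracy.

Several ingredients are borrowed. Polarized parts of the central path, and the plan of crossing them with long steps, come from [3,5]. The corrections are built on the fixed-point form of the centrality equations used in [9], whose damped iteration is a splitting method related to [12]. They use the proximity measure of [6] and rank-one updates as in [10]. The auxiliary problem is the classical big-M construction, see [16], and the use of dominant monomials is in the spirit of [2].

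Section 2 contains the notation and the algorithm, Sect. 3 the analysis, and Sect. 4 the conclusions.

## 2 Preliminaries

Let $A$ be a real $m\times n$ matrix of rank $m$, with $n\geqslant2$, and consider
$$\text{(P)}\ \min\{c^Tx: Ax=b,\ x\geqslant0\},\qquad \text{(D)}\ \max\{b^Tu: A^Tu+v=c,\ v\geqslant0\}.$$
Since $v$ determines $u$, a primal-dual point is written $z=(x,v)$. The set of feasible points with $x,v>0$ is $\mathbb F^\circ$, and $\mu(z)=x^Tv/n$. Products, quotients, powers and absolute values of vectors are componentwise. Moreover, $e$ is the vector of ones, $D_y=\operatorname{diag}(y)$, and $\|\cdot\|$ is the 2-norm.

On the affine space defined by the equality constraints, the gap $x^Tv=c^Tx-b^Tu$ is an affine function. Any two points of this space satisfy
$$x^Tv'+x'^Tv=x^Tv+x'^Tv'. \tag{1}$$
If $\mathbb F^\circ\neq\emptyset$, then for each $\mu>0$ there is a unique central point $z^\mu\in\mathbb F^\circ$, with $x^\mu v^\mu=\mu e$ [19].

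For $\theta,\gamma\in\,]0,1[$, the 1-norm and the wide neighborhoods are
$$\mathbb V_1(\theta)=\{z\in\mathbb F^\circ:\|xv-\mu(z)e\|_1\leqslant\theta\mu(z)\},\qquad \mathbb W(\gamma)=\{z\in\mathbb F^\circ: xv\geqslant\gamma\mu(z)e\}.$$
The components of $xv-\mu(z)e$ add up to zero, so
$$\tfrac12\mu(z)e\leqslant xv\leqslant\tfrac32\mu(z)e\qquad\text{for } z\in\mathbb V_1(\theta). \tag{2}$$

The normalization differs from the one printed in [18]. There, the condition is $\|xv-\tau\mu e\|_1\leqslant\tau\theta\mu$, with $\tau\leqslant1$, $\mu=x^Tv/\beta(n)$ and $\beta(n)\geqslant n+1$. Adding the components gives $\beta(n)\mu\leqslant(n+\theta)\mu$, which forces $\mu=0$. The usual normalization is therefore adopted.

The data of the algorithm are $\theta$, $\gamma$, a number $\Lambda\in[2,n]$, a point $z^0\in\mathbb V_1(\theta)$ with $\mu_0=\mu(z^0)$, and an accuracy $\epsilon\in\,]0,n\mu_0[$. Put
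$$L=\log\frac{n\mu_0}{\epsilon},\quad h=\log\frac n\gamma,\quad K=\frac{72n^2}{\gamma},\quad \rho=K^{-3},\quad H=360n^2K.$$
For $q\geqslant1$, let $T_q$ be the least number of polynomial arcs of degree at most $q$ that form a continuous curve in $\mathbb W(\gamma)$, from a point with gap at least $n\mu_0$ to a point with gap at most $\epsilon$. This number is finite, since the central path can be approximated by polygonal lines.

A *factorization* is that of a matrix $AD_yA^T$ with $y>0$. A *backsolve* is one solution of a system with a factorized matrix, together with one product by $A$ and one by $A^T$. The remaining work is counted in exact arithmetic operations, comparisons and square roots. Constants in $O(\cdot)$ depend only on $\theta$ and, where it appears, on $q$.

Given $z\in\mathbb F^\circ$ and a target $\mu>0$, define
$$a=\sqrt{xv/\mu},\qquad \Phi(z,\mu)=\|a-e\|^2 .$$
The point $z$ is called *$\mu$-close* if $a\geqslant e/2$ and $\Phi(z,\mu)\leqslant n$. This holds whenever $\mu e/4\leqslant xv\leqslant4\mu e$. In particular, every $z\in\mathbb V_1(\theta)$ is $\mu(z)$-close.

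The scaling $(\xi,\eta)=(ax'/x,\ av'/v)$ sends $z$ to $(a,a)$ and satisfies $\xi\eta=x'v'/\mu$. It transforms the equality constraints into
$$(\xi,\eta)\in\mathbb A=(a+\mathcal S)\times(a+\mathcal S^\perp),\qquad \mathcal S=\ker\big(AD_{\sqrt{x/v}}\big).$$
For $d>0$, the spaces $D_d^{-1}\mathcal S$ and $D_d\mathcal S^\perp$ are orthogonal complements. Hence each $y\in\mathbb R^n$ determines a unique vector $w=Z_d(y)$ such that
$$\big(d(y+w),\ (y-w)/d\big)\in\mathbb A .$$
Subtracting two such pairs and using orthogonality gives
$$\|Z_d(y)-Z_d(y')\|=\|y-y'\|. \tag{3}$$

The algorithm uses three procedures. The first one averages many corrected points, all obtained from a single factorization.

**Procedure Correct$(z,\mu)$.** Set $M=\sqrt n$, $X=Y=20Ma$, $\tau=20M$, $d=e$ and $\zeta=g=0$. While $\tau<100\Lambda M$, perform the following *pass*.

1. Compute the step size
$$\alpha=\min\left\{\tfrac12,\ M\big/\big\|Z_d\big(\sqrt{\zeta^2+e}\big)-\zeta\big\|\right\},$$
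with $M/0=\infty$.
2. Compute $\omega=e+g/\alpha$, $y=\sqrt{\zeta^2+\omega^2}$ and $w=Z_d(y)$. Put $(\xi,\eta)=(d(y+w),(y-w)/d)$ and $\Delta=\alpha(w-\zeta)$.
3. Add $\alpha(\xi,\eta)$ to $(X,Y)$, add $\alpha$ to $\tau$, add $\Delta$ to $\zeta$, and set $g=|\Delta|/4$.
4. *Reset* each index $i$ with $|\zeta_i|\geqslant M$, by setting $d_i=\sqrt{X_i/Y_i}$ and $\zeta_i=0$.

Return the point whose scaled coordinates are $(X,Y)/\tau$.

**Procedure Descend$(z,\nu,\mu)$.** Here $z$ is $\nu$-close and $0<\mu\leqslant\nu$.

1. Repeat $\nu\leftarrow\max\{\mu,\nu/\Lambda\}$ and $z\leftarrow\mathrm{Correct}(z,\nu)$, until $\nu=\mu$ and $\Phi(z,\mu)\leqslant\theta/5$.
2. Return $(x+\Delta x,v+\Delta v)$, where $A\Delta x=0$, $\Delta v\in\operatorname{range}A^T$ and $v\Delta x+x\Delta v=\mu e-xv$.

The third procedure tries to reach a target $\mu$ from a guess $\hat x>0$ of $x^\mu$. The guess need not be feasible.

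**Procedure Jump$(\hat x,\mu)$.**

1. Let $\hat A=AD_{\hat x}$, and let $\hat c$ be the orthogonal projection of $\hat xc/\mu$ onto $\ker\hat A$. Form the following problem, in the nonnegative variables $\xi\in\mathbb R^n$, $\xi_{n+1}$ and $\xi_{n+2}$:
$$\begin{aligned}\min\ \ &\hat c^T\xi+H^2\xi_{n+1}\\ \text{s.t. }\ &\hat A\xi+(b-H\hat Ae)\,\xi_{n+1}=b,\\ &(He-\hat c)^T\xi+\xi_{n+2}=H(He-\hat c)^Te+H^2.\end{aligned} \tag{4}$$
Its dual slacks $\eta$, $\eta_{n+1}$, $\eta_{n+2}$ are characterized by the existence of $u$ with
$$\hat A^Tu+\eta=\hat c+\eta_{n+2}(He-\hat c),\qquad (b-H\hat Ae)^Tu+\eta_{n+1}=H^2. \tag{5}$$
2. Start from $\xi=\eta=He$, $\xi_{n+1}=\eta_{n+2}=1$ and $\xi_{n+2}=\eta_{n+1}=H^2$. This point is feasible, with $u=0$, and all its products equal $H^2$. Apply Descend to (4), with $n+2$ in place of $n$, from the target $H^2$ to the target $1$.
3. Report failure if $\xi_{n+1}\geqslant1$ or $\eta_{n+2}\geqslant1$. Otherwise, put
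$$x=\hat x\,\frac{\xi-\xi_{n+1}He}{1-\xi_{n+1}},\qquad v=\frac{\mu}{\hat x}\,\frac{\eta-\eta_{n+2}He}{1-\eta_{n+2}}. \tag{6}$$
4. If $x,v>0$ and $\mu e/4\leqslant xv\leqslant4\mu e$, report success and return $\mathrm{Descend}((x,v),\mu,\mu)$. Otherwise, report failure.

Finally, let $\mu_j=\rho^j\mu_0$, and let $J=\lceil L/(3\log K)\rceil$ be the first index with $n\mu_J\leqslant\epsilon$. The extrapolating PC algorithm is the following.

**Algorithm EPC.** Start with $z=z^0$ and $j=0$. While $j<J$, perform the following iteration.

1. Compute $z'=\mathrm{Descend}(z,\mu_j,\mu_{j+1})$ and $\mathbb I_-=\{i: x_i'<x_i/K\}$.
2. For an integer $r\geqslant1$, define *trial $r$* as $\mathrm{Jump}(\hat x,\mu_{j+1+r})$, where $\hat x_i=\rho^rx_i'$ for $i\in\mathbb I_-$ and $\hat x_i=x_i'$ otherwise. A trial with $j+1+r>J$ counts as a failure and is not run. Trial $0$ counts as a success, with output $z'$.
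3. Run the trials $1,2,4,\dots$ until one fails. Bisect between the last success and this failure, to find $r$ such that trial $r$ succeeds and trial $r+1$ fails.
4. Replace $z$ by the output of trial $r$, and replace $j$ by $j+1+r$.

The bisection keeps a successful lower end and a failed upper end, so success is not required to be monotone in $r$.

## 3 Convergence Analysis

Procedure Correct is analyzed in Lemmas 1 and 2 and Proposition 1, and the other procedures in Lemmas 3 and 4. Lemma 5 and Proposition 2 relate polynomial arcs to the success of the trials. The complexity bounds are then obtained in Theorems 1 and 2.

In the analysis of Correct, a subscript $t$ denotes the value used in Steps 1 and 2 of pass $t$. Thus $g_t=|\Delta_{t-1}|/4$, with $\Delta_0=0$. Sums over $t$ run over the passes performed so far. A pass is *short* if $\alpha_t<1/2$.

**Lemma 1.** *Every pass satisfies $\|g_t\|\leqslant M/3$ and $\|\Delta_t\|\leqslant4M/3$, and every short pass satisfies $\|\Delta_t\|\geqslant2M/3$. Moreover,*
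$$\sum_t\frac{(1-\alpha_t)\|\Delta_t\|^2-\|g_t\|^2}{\alpha_t}\geqslant\frac38\sum_t\|\Delta_t\|^2. \tag{7}$$

*Proof.* Let $P_t=\alpha_t\big(Z_{d_t}(\sqrt{\zeta_t^2+e})-\zeta_t\big)$. Then $\|P_t\|\leqslant M$, with equality in a short pass. By (3),
$$\|\Delta_t-P_t\|=\alpha_t\Big\|\sqrt{\zeta_t^2+\omega_t^2}-\sqrt{\zeta_t^2+e}\Big\|\leqslant\alpha_t\|\omega_t-e\|=\|g_t\|.$$
The three bounds follow by induction, since $g_1=0$ and $\|g_{t+1}\|=\|\Delta_t\|/4$.

If $\alpha_t=1/2$, the corresponding term on the left of (7) equals $\|\Delta_t\|^2-\|\Delta_{t-1}\|^2/8$. In a short pass, $\|g_t\|\leqslant\|\Delta_t\|/2$, so the term is at least $\|\Delta_t\|^2/2$. In both cases it is at least $\|\Delta_t\|^2/2-\|\Delta_{t-1}\|^2/8$, and summation gives (7). ∎

The resets of an index $i$ divide the passes into *runs*, the last of which may be unfinished. The *displacement* of a run is the value of $\zeta_i$ after Step 3 of its last pass. Let $E$ be the sum of the squared displacements, over all runs of all indices. The next result shows, in particular, that the resets are well defined.

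**Lemma 2.** *Suppose that $a\geqslant e/2$. After Step 3 of every pass, $X,Y>0$ and*
$$\sqrt{XY}\geqslant\Big(\tau-\frac{31M}{3}\Big)e,\qquad e^T\sqrt{XY}\geqslant20M\,e^Ta+\sum_t\alpha_te^T\omega_t-\frac E8. \tag{8}$$

*Proof.* Fix an index and omit it from the notation. At the start of a run, $(X,Y)=(d\kappa,\kappa/d)$ with $\kappa=\sqrt{XY}$. It will be shown inductively that $\kappa\geqslant29M/3$. For the first run, $\kappa=20Ma\geqslant10M$.

Let $\sigma$ be the displacement of a run, finished or not, so that $\sigma=\sum_{\rm run}\Delta_t$. Since $|\zeta_t|<M$, Lemma 1 gives $|\sigma|\leqslant7M/3\leqslant\kappa/4$. By Step 3,
$$X/d=\kappa+\sigma+\sum_{\rm run}\alpha_t(y_t+\zeta_t),\qquad dY=\kappa-\sigma+\sum_{\rm run}\alpha_t(y_t-\zeta_t).$$
The numbers $y_t\pm\zeta_t$ are positive and have product $\omega_t^2$. Hence $X,Y>0$, and the Cauchy–Schwarz inequality yields
$$\sqrt{XY}\geqslant\sqrt{\kappa^2-\sigma^2}+\sum_{\rm run}\alpha_t\omega_t\geqslant\kappa+\sum_{\rm run}\alpha_t\omega_t-\frac{\sigma^2}{\kappa}.$$
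Chaining these inequalities over the runs gives
$$\sqrt{XY}\geqslant20Ma+\sum_t\alpha_t\omega_t-\sum_{\rm runs}\frac{\sigma^2}{\kappa}. \tag{9}$$

Now $\sigma^2/\kappa\leqslant|\sigma|/4\leqslant\sum_{\rm run}g_{t+1}$, while $\alpha_t\omega_t=\alpha_t+g_t$. When these are inserted in (9), all the terms in $g$ cancel except the last one, which is at most $M/3$. Therefore
$$\sqrt{XY}\geqslant10M+(\tau-20M)-\frac M3=\tau-\frac{31M}{3}\geqslant\frac{29M}{3}.$$
This completes the induction and proves the first inequality in (8). The second follows by adding (9) over the indices, since $\kappa\geqslant8$. ∎

The effect and the cost of Correct can now be bounded.

**Proposition 1.** *Let $z\in\mathbb F^\circ$ satisfy $a\geqslant e/2$ and $\Phi(z,\mu)\leqslant5\Lambda n$. Then Correct returns a $\mu$-close point $z^+$ with*
$$\Phi(z^+,\mu)\leqslant\frac{\Phi(z,\mu)}{5\Lambda}.$$
*It uses one factorization, $O(\Lambda\sqrt n)$ backsolves and $O(\Lambda^3n^{3/2})$ other operations.*

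*Proof.* After any pass, $(X,Y)/\tau$ is a convex combination of points of $\mathbb A$, and it is positive by Lemma 2. Let $z^+\in\mathbb F^\circ$ be the corresponding point. Since the gap is affine on $\mathbb A$,
$$\tau\,\Phi(z^+,\mu)=20M\|a\|^2+\sum_t\alpha_t\xi_t^T\eta_t-2e^T\sqrt{XY}+n\tau. \tag{10}$$
Componentwise, one has $\xi_t\eta_t=\omega_t^2+\zeta_t^2-w_t^2$ and
$$\alpha_t(w_t^2-\zeta_t^2)=(\zeta_t+\Delta_t)^2-\zeta_t^2+\frac{1-\alpha_t}{\alpha_t}\Delta_t^2.$$
The differences of squares on the right telescope within each run. Consequently,
$$\sum_t\alpha_t\xi_t^T\eta_t=\sum_t\alpha_t\|\omega_t\|^2-E-\sum_t\frac{1-\alpha_t}{\alpha_t}\|\Delta_t\|^2.$$
Insert this identity and (8) in (10), and use $\tau=20M+\sum_t\alpha_t$. This gives
$$\tau\,\Phi(z^+,\mu)\leqslant20M\|a-e\|^2+\sum_t\alpha_t\|\omega_t-e\|^2-\frac34E-\sum_t\frac{1-\alpha_t}{\alpha_t}\|\Delta_t\|^2.$$
Since $\alpha_t\|\omega_t-e\|^2=\|g_t\|^2/\alpha_t$, inequality (7) leads to
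$$\tau\,\Phi(z^+,\mu)+\frac34E+\frac38\sum_t\|\Delta_t\|^2\leqslant20M\,\Phi(z,\mu). \tag{11}$$

Each reset contributes at least $M^2$ to $E$, and each short pass has $\|\Delta_t\|^2\geqslant4M^2/9$. By (11), there are $O(\Phi(z,\mu)/M)=O(\Lambda\sqrt n)$ resets and short passes. Every other pass adds $1/2$ to $\tau$, so there are at most $200\Lambda M$ of these. The procedure therefore stops. At that moment $\tau\geqslant100\Lambda M$, so (11) gives the stated reduction and (8) gives $\sqrt{XY}/\tau\geqslant e/2$.

It remains to describe the evaluation of $Z_d$. Let $R$ be the reflection that equals the identity on $\mathcal S$ and its negative on $\mathcal S^\perp$. Once $AD_{x/v}A^T$ is factorized, a product by $R$ costs one backsolve. The points of $\mathbb A$ are the pairs
$$(\xi,\eta)=\big(y'+R(y'-a),\ y'-R(y'-a)\big),\qquad y'\in\mathbb R^n.$$
The pair that defines $Z_d(y)$ is the one with $\xi/d+d\eta=2y$, that is,
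$$y'-D_\lambda R(y'-a)=\frac{2dy}{d^2+e},\qquad \lambda=\frac{d^2-e}{d^2+e}.$$

Let $S$ be the set of indices reset so far. Outside $S$, this system reads $y_i'=y_i$. On $S$, its matrix is $I-D_{\lambda_S}R_{SS}$, which is nonsingular because $\|\lambda\|_\infty<1$ and $\|R_{SS}\|\leqslant1$. If the inverse of this matrix is stored, an evaluation of $Z_d$ costs two backsolves and $O(n+|S|^2)$ operations.

When an index $i$ enters $S$, one backsolve gives column $i$ of $R$. The matrix is first bordered with $\lambda_i=0$, which makes it block triangular. Any change of $\lambda_i$ then modifies a single row. Both operations update the inverse in $O(|S|^2)$ operations. The result follows, since $|S|$ and the numbers of passes and resets are all $O(\Lambda\sqrt n)$. ∎

From now on, only factorizations are counted. Each of them is accompanied by $O(\Lambda\sqrt n)$ backsolves and $O(\Lambda^3n^{3/2})$ other operations.

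**Lemma 3.** *If $z$ is $\nu$-close and $0<\mu\leqslant\nu$, then Descend returns $z^+\in\mathbb V_1(\theta)$ with $\mu(z^+)=\mu$. It uses $O(\log(n\nu/\mu)/\log\Lambda)$ factorizations.*

*Proof.* A close point has $\|a\|\leqslant2\sqrt n$. An update of the target replaces $a$ by $sa$, with $1\leqslant s\leqslant\sqrt\Lambda$, and
$$\|sa-e\|^2\leqslant s^2\|a\|^2+n\leqslant5\Lambda n.$$
Thus Proposition 1 applies to every call. The target equals $\mu$ after $\lceil\log(\nu/\mu)/\log\Lambda\rceil$ calls. At most $\lceil\log(5n/\theta)/\log\Lambda\rceil$ further calls give $\Phi\leqslant\theta/5$.

Step 2 uses one more factorization. In scaled coordinates, its directions are orthogonal and satisfy $\Delta\xi+\Delta\eta=a^{-1}-a$. Since $a\geqslant e/2$, one has $|a^{-1}-a|\leqslant3|a-e|$. Hence
$$\|\Delta\xi\Delta\eta\|_1\leqslant\tfrac12\|a^{-1}-a\|^2\leqslant\tfrac92\Phi<\theta.$$
For a step length $s\in[0,1]$, the scaled products are $(1-s)a^2+se+s^2\Delta\xi\Delta\eta>0$, so the full step is strictly feasible. At $s=1$ they equal $e+\Delta\xi\Delta\eta$ and add up to $n$. ∎

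The next lemma shows that Jump succeeds whenever its guess is correct up to the factor $K$, however small the target is.

**Lemma 4.** *Jump$(\hat x,\mu)$ uses $O(h/\log\Lambda)$ factorizations. If it succeeds, it returns $z^+\in\mathbb V_1(\theta)$ with $\mu(z^+)=\mu$. It succeeds whenever $\hat x/K\leqslant x^\mu\leqslant K\hat x$.*

*Proof.* The vector $\hat c$ requires one factorization. The constraint matrix of (4) has full row rank. Each of its normal matrices is obtained from a matrix $AD_yA^T$ by adding a positive semidefinite term of rank at most one and bordering with one row and column. By block elimination and the Sherman–Morrison formula, a factorization for (4) reduces to one ordinary factorization, and a backsolve to $O(1)$ ordinary backsolves.

By (4) and (5), the point (6) satisfies the equality constraints of (P) and (D). If it passes the test of Step 4, it is therefore $\mu$-close. Since $\log H=O(h)$, the first two assertions follow from Lemma 3.

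Assume now that $\hat x/K\leqslant x^\mu\leqslant K\hat x$. The vectors $\xi^*=x^\mu/\hat x$ and $\eta^*=\hat xv^\mu/\mu$ have product $e$, and their components lie in $[1/K,K]$. They extend to a solution of the equations in (4) and (5), with $\xi^*_{n+1}=\eta^*_{n+2}=0$ and
$$\xi^*_{n+2}=H^2+(He-\hat c)^T(He-\xi^*),\qquad \eta^*_{n+1}=H^2+(He-\xi^*)^T(\hat c-\eta^*).$$
The vector $\hat c$ is the projection of $\eta^*$ onto $\ker\hat A$, so both $\|\hat c\|$ and $\|\hat c-\eta^*\|$ are at most $\sqrt nK$. Also, $0\leqslant He-\xi^*\leqslant He$. Hence
$$\min\{\xi^*_{n+2},\eta^*_{n+1}\}\geqslant H^2-nKH\geqslant H^2/2.$$

The point computed in Step 2 has gap $n+2$, and its products lie in $[1/2,3/2]$ by (2). Identity (1), applied to problem (4), gives
$$\xi^T\eta^*+\xi^{*T}\eta+\xi_{n+1}\eta^*_{n+1}+\xi^*_{n+2}\eta_{n+2}=2n+2\leqslant3n.$$
Thus $\xi_i,\eta_i\leqslant3nK$ for $i\leqslant n$, and consequently $\xi_i,\eta_i\geqslant1/(6nK)$. Moreover, $\xi_{n+1},\eta_{n+2}\leqslant6n/H^2<1/10$. It follows that
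$$\max\left\{\frac{\xi_{n+1}H}{\xi_i},\ \frac{\eta_{n+2}H}{\eta_i}\right\}\leqslant\frac{36n^2K}{H}=\frac1{10}.$$
Therefore the point (6) is positive, and $x_iv_i/\mu$ lies between $\frac12(\frac9{10})^2$ and $\frac32(\frac{10}9)^2$. The test of Step 4 is passed. ∎

The following notion, adapted from [3], identifies ranges in which the guesses of Algorithm EPC have this accuracy. A compact interval $I\subset\,]0,\infty[$ is *polarized* if there is an index set $\mathbb I_N$ such that all $z,z'\in\mathbb V_1(\theta)$ with $\mu(z),\mu(z')\in I$ satisfy
$$\frac1K\leqslant\frac{x_i'}{x_i}\leqslant K\quad(i\notin\mathbb I_N),\qquad \frac1K\leqslant\frac{x_i'\,\mu(z)}{x_i\,\mu(z')}\leqslant K\quad(i\in\mathbb I_N). \tag{12}$$

**Lemma 5.** *Let $\bar z,\tilde z\in\mathbb W(\gamma)$ with $\mu(\tilde z)\leqslant\mu(\bar z)$. Suppose that, for each $i$, either $\tilde x_i\geqslant\bar x_i/3$ or $\tilde v_i\geqslant\bar v_i/3$. Then $[\mu(\tilde z),\mu(\bar z)]$ is polarized.*

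*Proof.* Let $\mathbb I_N=\{i:\tilde x_i<\bar x_i/3\}$, and take $z\in\mathbb V_1(\theta)$ with $\mu(z)$ in the interval. By (1) and (2),
$$\tilde x_iv_i\leqslant2n\mu(z)\leqslant4nx_iv_i,\qquad x_i\bar v_i\leqslant2n\mu(\bar z)\leqslant2n\bar x_i\bar v_i/\gamma.$$
For $i\notin\mathbb I_N$, this gives $\bar x_i/(12n)\leqslant x_i\leqslant2n\bar x_i/\gamma$. Hence the values of $x_i$ at two such points differ by a factor of at most $24n^2/\gamma=K/3$. For $i\in\mathbb I_N$, the same argument applies to $v_i$. By (2), the values of $x_iv_i/\mu(z)$ differ by a factor of at most $3$, which yields (12). ∎

The *logarithmic length* of a set $B\subset\,]0,\infty[$ is $\int_Bd\mu/\mu$. The next result shows that the range of an arc is polarized except for a part of small logarithmic length. For segments, a result of this type is proved in [3].

**Proposition 2.** *Let $z(s)$, $0\leqslant s\leqslant1$, be a polynomial arc of degree at most $q$ in $\mathbb W(\gamma)$, with $\mu(z(0))\leqslant\mu(z(1))$. There are at most $q$ polarized intervals that cover $[\mu(z(0)),\mu(z(1))]$, except for a set of logarithmic length $O(h)$.*

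*Proof.* For a polynomial $f=\sum_kf^{(k)}s^k$, write $|f|_s=\max_k|f^{(k)}|s^k$. There is a constant $C\geqslant q$, depending only on $q$, such that
$$C^{-1}|f|_s|\tilde f|_s\leqslant\max_{[0,s]}|f\tilde f|\leqslant C|f|_s|\tilde f|_s$$
for all $s>0$ and all $f,\tilde f$ of degree at most $q$. Indeed, rescaling the variable reduces this to $s=1$. There it follows from homogeneity and compactness, because a product of nonzero polynomials is nonzero.

Since the gap is affine, $\pi(s)=\mu(z(s))$ is a polynomial of degree at most $q$. On $[0,1]$ one has $0<\gamma\pi\leqslant x_iv_i\leqslant n\pi$. Therefore
$$\gamma C^{-2}|\pi|_s\leqslant|x_i|_s|v_i|_s\leqslant nC^2|\pi|_s\qquad(0<s\leqslant1). \tag{13}$$
Put $Q=2nC^4/\gamma$. For $1\leqslant l\leqslant q$, the set of $s\in\,]0,1]$ with $|\pi|_s=|\pi^{(l)}|s^l$ is either empty or an interval $[s_l,s_l']$. In the latter case $s_l>0$, because $\pi(0)>0$. Consider first an $l$ with $s_l'>Q^4s_l$.

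Let $s\in[Qs_l,s_l'/Q]$, and let $k$ and $k'$ be any exponents attaining $|x_i|_s$ and $|v_i|_s$. Applying (13) at $s$ and at $Q^{\pm1}s$ gives
$$Q^{\pm(k+k')}\gamma C^{-2}|\pi|_s\leqslant|x_i|_{Q^{\pm1}s}\,|v_i|_{Q^{\pm1}s}\leqslant nC^2Q^{\pm l}|\pi|_s .$$
Hence $Q^{|k+k'-l|}<Q$, that is, $k+k'=l$. In particular, the exponent $k$ is unique. By continuity, it has a constant value $k_i$ on $[Qs_l,s_l'/Q]$.

Now let $s\in[Q^2s_l,s_l'/Q^2]$. For each of the polynomials $x_i$, $v_i$ and $\pi$, the same monomial dominates at $s/Q$ and at $Qs$. Thus, at $s$, every other monomial is smaller in absolute value by a factor of at least $Q\geqslant2q$. These polynomials are positive at $s$. It follows that their dominant coefficients are positive, and that each polynomial lies between $1/2$ and $3/2$ times its dominant monomial.

Suppose that some $k=k_i$ satisfies $0<k<l$. The coefficient vectors satisfy $x^{(k)}\in\ker A$ and $v^{(l-k)}\in\operatorname{range}A^T$, so
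$$\sum_{p=1}^nx_p^{(k)}v_p^{(l-k)}s^l=0.$$
By (13), each term with $k_p=k$ is at least $\gamma C^{-2}|\pi|_s$, and there is at least one such term. Each remaining term has absolute value at most $Q^{-2}nC^2|\pi|_s$. Since $Q^2>n^2C^4/\gamma$, the sum is positive, which is a contradiction.

Consequently $k_i\in\{0,l\}$ for every $i$. Thus either $x_i$ or $v_i$ varies by a factor of at most $3$ on $[Q^2s_l,s_l'/Q^2]$. By Lemma 5, the interval
$$I_l=[\pi(Q^2s_l),\ \pi(s_l'/Q^2)]$$
is polarized, if it is nonempty.

It remains to bound the uncovered part. The function $s\mapsto|\pi|_s$ is continuous and nondecreasing, starts at $\pi(0)$, and ends at $|\pi|_1\geqslant\pi(1)/(q+1)$. Therefore the intervals
$$B_l=\big[\,|\pi^{(l)}|s_l^{\,l},\ |\pi^{(l)}|(s_l')^l\,\big]$$
cover $[\pi(0),\pi(1)]$, except for a set of logarithmic length at most $\log(q+1)$. If $s_l'\leqslant Q^4s_l$, then $B_l$ has logarithmic length at most $4q\log Q$. Otherwise, the comparison of $\pi$ with its dominant monomial shows that $B_l\setminus I_l$ has logarithmic length at most $4q\log Q+\log3$. Since $\log Q=O(h)$, the proof is complete. ∎

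These results bound the number of iterations.

**Theorem 1.** *All iterates of Algorithm EPC belong to $\mathbb V_1(\theta)$, and each iteration multiplies the gap by at most $\rho$. The algorithm stops with $x^Tv\leqslant\epsilon$ after $N$ iterations, where $N\leqslant J\leqslant1+L/h$ and, for every fixed $q$,*
$$N=O(T_q).$$

*Proof.* By Lemmas 3 and 4, the iterate with index $j$ lies in $\mathbb V_1(\theta)$ and has $\mu(z)=\mu_j$. Each iteration increases $j$ without exceeding $J$, and $3\log K\geqslant h$. This proves all the assertions except the last.

Take a curve with $T_q$ arcs. The intervals between the values of $\mu$ at the ends of the arcs cover $[\epsilon/n,\mu_0]$. Apply Proposition 2 to each arc, reversing it if necessary. This gives a family of at most $qT_q$ polarized intervals that cover $[\epsilon/n,\mu_0]$, except for a set $B$ of logarithmic length $O(hT_q)$.

To an iteration that starts with index $j$, associate the interval $U=\,]\mu_{j+1},\mu_j[$. These intervals are pairwise disjoint, and each falls into one of three cases.

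*(i) $U$ contains an end of an interval of the family.* This happens at most $2qT_q$ times.

*(ii) $U$ meets no interval of the family.* Unless $j+1=J$, one has $U\subset B$. Since $U$ has logarithmic length at least $h$, this happens $O(T_q)$ times.

*(iii) $U$ is contained in an interval $I$ of the family.* Then $\mu_j,\mu_{j+1}\in I$. Let $\mathbb I_N$ be the index set of $I$. By (12), $x_i'\geqslant x_i/K$ for $i\notin\mathbb I_N$, while $x_i'\leqslant K\rho x_i<x_i/K$ for $i\in\mathbb I_N$. Hence $\mathbb I_-=\mathbb I_N$.

Apply (12) to $z'$ and to the central points. By Lemma 4, every trial that is run with a target in $I$ succeeds. Let $j^+=j+1+r$ be the new index. Since trial $r+1$ fails, either $j^+=J$ or $\mu_{j^++1}<\min I$. In both situations, no later iteration has its interval contained in $I$. Thus case (iii) happens at most $qT_q$ times. ∎

The main result is obtained by adding the costs of the iterations.

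**Theorem 2.** *Let $A$ have full row rank, and let $n\geqslant2$, $\theta,\gamma\in\,]0,1[$, $\Lambda\in[2,n]$, $z^0\in\mathbb V_1(\theta)$ and $0<\epsilon<n\mu(z^0)$. For every fixed $q\geqslant1$, Algorithm EPC finds a point of $\mathbb V_1(\theta)$ with $x^Tv\leqslant\epsilon$ using*
$$O\left(\frac{h}{\log\Lambda}\,\min\left\{1+\frac Lh,\ T_q\log\Big(2+\frac{L}{hT_q}\Big)\right\}\right)$$
*factorizations, with $O(\Lambda\sqrt n)$ backsolves and $O(\Lambda^3n^{3/2})$ other operations per factorization. The constants depend only on $\theta$ and $q$.*

*Proof.* Let $r_1,\dots,r_N$ be the values found in Step 3, so that $\sum_k(1+r_k)=J$. The first failure in iteration $k$ occurs at a trial of number at most $\max\{1,2r_k\}$. Hence this iteration runs $O(\log(2+r_k))$ trials. If the powers $\rho^{2^i}$ are stored during the doubling, each guess is formed in $O(n)$ operations.

By Lemmas 3 and 4, Step 1 and each trial use $O(h/\log\Lambda)$ factorizations. By concavity,
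$$\sum_{k=1}^N\log(2+r_k)\leqslant N\log\Big(1+\frac JN\Big)\leqslant\min\left\{1+\frac Lh,\ N\log\Big(2+\frac{L}{hN}\Big)\right\}.$$
The function $N\mapsto N\log(2+L/(hN))$ is increasing. By Theorem 1, $N\leqslant c_qT_q$ for some constant $c_q\geqslant1$. The second term of the minimum is therefore at most $c_qT_q\log(2+L/(hT_q))$. ∎

Two choices of the parameters are of particular interest.

**Corollary 1.** *Under the assumptions of Theorem 2, take $\gamma=1/n$ and put*
$$F=\min\left\{1+\frac{L}{\log n},\ T_q\log\Big(2+\frac{L}{T_q\log n}\Big)\right\}.$$

1. *For fixed $\delta\in\,]0,1/2[$ and $\Lambda=\max\{2,n^\delta\}$, the algorithm uses $O(F/\delta)$ factorizations, each with $O(n^{1/2+\delta})$ backsolves and $O(n^{3/2+3\delta})$ other operations.*
2. *For $\Lambda=2$, it uses $O(F\log n)$ factorizations, each with $O(\sqrt n)$ backsolves and $O(n^{3/2})$ other operations.*

## 4 Conclusions

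A method that moves along polynomial arcs of degree at most $q$ inside $\mathbb W(1/n)$, with one factorization per arc, needs at least $T_q$ factorizations, however it chooses its directions and step sizes. For fixed $q$ and $\delta$, Algorithm EPC comes within a factor $O(\log(2+L))$ of this number on every instance. It does so with $O(n^{1/2+\delta})$ backsolves per factorization and with iterates in the 1-norm neighborhood. Its worst-case count is $O(1+L/\log n)$, compared with the $O(n^{3/2}L)$ stated in [18] and the classical $O(\sqrt nL)$.

The smallest factorization count is paid for with additional backsolves and auxiliary operations. For $\Lambda=2$, the auxiliary work is no larger in order than that of $\sqrt n$ operations on vectors of length $n$, and the total number of backsolves is $O(\sqrt n\,T_q\log n\,\log(2+L))$.

The analysis assumes exact arithmetic and a feasible start in $\mathbb V_1(\theta)$. The constants have not been optimized, and no claim is made about numerical performance. Whether the logarithmic factor caused by the search in Step 3 can be removed, with a sublinear number of backsolves per factorization, is left open.
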